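# Noise amplification in the covariance reconstruction of a multinormal distribution truncated to a convex region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a $v$-dimensional normal law from the mean and covariance of its restriction to an arbitrary convex region. The Jacobian of the truncation has $p=v(v+3)/2$ positive eigenvalues $\omega_j$, which all equal one when nothing is cut off. We prove that $\sum_j(\omega_j+\omega_j^{-1}-2)\le Cv$ with a universal constant, whatever the shape and the probability of the region. The order is optimal, since a single eigenvalue of a spherical truncation already attains it. Consequently, in large samples the statistical noise passes through the reconstruction unchanged, up to a relative mean square error $O(1/v)$. The theorem holds for every log-concave law, and bounds the whole lower spectrum of the covariance of quadratic polynomials. Its proof combines a positivity property of the moment map with a matrix factorization and a Gaussian conditioning.

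## 1 Introduction

In 1963 Tallis [1] showed that cutting off a centered normal multivariate outside one of its own level ellipsoids multiplies its covariance matrix by a known constant. For other regions the cut is harder to undo. Palombi, Toti and Filippini [2] treated the Euclidean ball by a fixed point iteration. They also posed the problem for a general convex region $\mathcal D\subset\mathbb R^v$ (their sect. 2.3), and raised the question of how much the inversion inflates statistical noise (their sect. 7). For the ball, that question was examined perturbatively and numerically in ref. [3]. Here we answer it, in the large sample limit, for all convex regions.

The relevant object can be attached to any law $\mu$ with a density and finite fourth moments. Let $\gamma$ be the normal law with the same mean and covariance as $\mu$. Let $\mathcal Q$ be the space of polynomials of degree at most two, modulo constants, so that $\dim\mathcal Q=p=v(v+3)/2$. Define the operator $\Omega$ on $\mathcal Q$ by

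$$\operatorname{cov}_\mu(Q,R)=\operatorname{cov}_\gamma(\Omega Q,R),\qquad Q,R\in\mathcal Q. \tag{1.1}$$

Its eigenvalues $0<\omega_1\le\dots\le\omega_p$ are affine invariants of $\mu$. When $\mu$ is a truncated normal law, $\Omega$ is both the Fisher information and the Jacobian of the truncation. Up to normalization, the matrix of the same name in ref. [2] is a block of it. We prove that every log-concave $\mu$ fulfills

$$\operatorname{tr}\,(\Omega+\Omega^{-1}-2I)\le Cv,\qquad \operatorname{tr}\Omega^{-1}=p+O(v). \tag{1.2}$$

Earlier work bears on eq. (1.2) from three sides. Daskalakis, Gouleakis, Tzamos and Zampetakis [4] bound the Fisher information from below for any measurable region, but their bound degenerates with the probability of the region; half-spaces are treated in ref. [5]. Glazer and Mikulincer [6, 7] study the small eigenvalues of the covariance of tensor powers for product measures, for $L^q$ balls and for log-concave laws invariant under signed permutations. Finally, the upper spectrum is now understood for all log-concave laws. The work of Chen and Klartag [8], Letwin [9] and Bizeul [10] bounds $\omega_p$ by a constant, and the cumulant estimates of ref. [11] leave only $O(v)$ eigenvalues far from one.

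The difficulty lies in those $O(v)$ exceptional eigenvalues. A single one can be of order $1/v$. Hence even an optimal bound on $\omega_1$ would allow them to contribute $v^2$ to $\operatorname{tr}\Omega^{-1}$, as much as the rest of the spectrum. We show that all of them together contribute only $O(v)$.

Sect. 2 gives the examples that fix the right order of magnitude, and sect. 3 states the theorem. In sect. 4 we prove an inequality for uniformly log-concave laws. Sect. 5 supplies the conditioning that produces such laws, and sect. 6 completes the proof. We return to the reconstruction problem in sect. 7 and conclude in sect. 8. The required properties of the moment map are verified in Appendix A.

## 2 Motivating examples

### 2.1 A strong spherical truncation

As $\lambda\to\infty$, the restriction of $\mathcal N_v(0,\lambda I)$ to a bounded region tends to the uniform law. On the ball of square radius $v+2$, this law has covariance $I$ and

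$$\operatorname{var}(X_1X_2)=\frac{v+2}{v+4},\qquad \operatorname{var}(|X|^2)=\frac{4v}{v+4}.$$

By rotational invariance, $\Omega$ equals $1$ on linear forms, $(v+2)/(v+4)$ on traceless quadratic forms, and $2/(v+4)$ on $|x|^2$ (see also ref. [6]). Thus $\operatorname{tr}\Omega^{-1}=p+3v/2$. Convexity matters here: if the ball is replaced by a thin spherical shell, $\omega_1$ becomes arbitrarily small at fixed $v$.

### 2.2 Several spherical truncations at once

Take the uniform law on a product of $k$ balls of dimensions $n_1+\dots+n_k=v$. The square norms of the $k$ blocks are eigenvectors of $\Omega$, with eigenvalues $2/(n_j+4)$. Therefore

$$\sum_{j=1}^k\frac1{\omega_j}\ \ge\ \sum_{j=1}^k\frac{n_j+4}2=\frac v2+2k. \tag{2.1}$$

We may have one very small eigenvalue or many moderately small ones, but their reciprocals share a total of order $v$. We shall see that the same holds for every convex region.

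## 3 Definitions and set-up

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix or tensor, and $\preceq$ for the order on symmetric matrices. The constants $C$, $c$ and those in $O(\cdot)$ are universal.

A law is *log-concave* if it has a density $e^{-V}$ with $V$ convex and possibly infinite. Every normal law restricted to a convex region is of this kind. A law is *isotropic* if it has mean $0$ and covariance $I$. We call it *regular* if its density is $e^{-V}$ on a bounded open convex set and zero elsewhere, with $V$ smooth and convex near the closure of that set.

Elements of $\mathcal Q$ are written $Q(x)=\ell^{\mathsf T}x+x^{\mathsf T}Hx$, and the symmetric matrix $H$ is called the *matrix of* $Q$. We give $\mathcal Q$ the scalar product $\operatorname{cov}_\gamma$. In the isotropic case,

$$\|Q\|_\gamma^2\equiv\operatorname{var}_\gamma Q=|\ell|^2+2\|H\|^2. \tag{3.1}$$

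**Theorem 3.1 (spectrum of the Jacobian).** *For every log-concave law on $\mathbb R^v$:*

*i)* $\ \sum_{j=1}^k\omega_j^{-1}\le C(v+k)$ *for $k=1,\dots,p$. In particular, $\omega_k\ge c\min\{k/v,1\}$.*

*ii)* $\ \operatorname{tr}(\Omega+\Omega^{-1}-2I)\le Cv$.

*iii)* $\ |\operatorname{tr}\Omega^{-1}-p|\le Cv$.

By sect. 2, all three bounds are of optimal order. For $k>v$ in *i)*, optimality follows from Proposition 3.1 below.

We use the Kannan–Lovász–Simonovits inequality, proved by Bizeul, Klartag and Lehec [11, Theorem 1.1] from a criterion of Song and Zhang; see also ref. [12]. It provides a universal $\kappa\ge1$ such that

$$\operatorname{var}g(X)\le\kappa\,\mathbb E|\nabla g(X)|^2 \tag{3.2}$$

for every isotropic log-concave $X$ and every locally Lipschitz, square integrable $g$. Our constants are polynomial in $\kappa$, so the earlier estimate of ref. [13] already gives the theorem up to powers of $\log v$.

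The next bounds are known [9, 11]. We derive them from eq. (3.2) for completeness.

**Proposition 3.1 (bulk of the spectrum).** *For every log-concave law,*

$$\omega_p\le2\kappa,\qquad |\operatorname{tr}(\Omega-I)|\le2\kappa v,\qquad \operatorname{tr}\,(\Omega-I)^2\le13\kappa^2v.$$

*Proof.* Let $X$ be isotropic. Eq. (3.2) gives $\operatorname{var}Q\le\kappa(|\ell|^2+4\|H\|^2)$, which is the first bound. If $c_3,c_4$ are the third and fourth cumulant tensors, then

$$\operatorname{var}Q=\|Q\|_\gamma^2+2c_3(\ell,H)+c_4(H,H). \tag{3.3}$$

Hence $\operatorname{tr}(\Omega-I)=\frac12\operatorname{var}(|X|^2)-v$, which gives the second bound. Also, $\operatorname{tr}(\Omega-I)^2=\|c_3\|^2+\frac14\|c_4\|^2$.

For $H=c_3(e_i,\cdot,\cdot)$ we have $\|H\|^2=\operatorname{cov}(X_i,X^{\mathsf T}HX)\le2\sqrt\kappa\,\|H\|$. Thus $\|c_3\|^2\le4\kappa v$.

For $U=c_4(e_i,\cdot,\cdot,\cdot)$, put $P(x)=U(x,x,x)-3\sum_{j,l}U_{jll}x_j$. Since $\mathbb E\nabla P=0$, two applications of eq. (3.2) give $\operatorname{var}P\le\kappa^2\,\mathbb E\|\nabla^2P\|^2=36\kappa^2\|U\|^2$. Therefore $\|U\|^2=\operatorname{cov}(X_i,P)\le6\kappa\|U\|$, and $\|c_4\|^2\le36\kappa^2v$. ∎

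## 4 Uniformly log-concave laws

Throughout this section, $x$ is a centered regular random vector with $\nabla^2V\succeq I$. It need not be isotropic. A quadratic polynomial may have a small variance because its linear and quadratic parts nearly cancel. Our aim is to limit how much cancellation a family of polynomials can display.

The tool is the Hessian of the moment map [14, 15], which Fathi [16] identified as a Stein kernel. Refs. [8–10] use it to bound variances from above.

**Proposition 4.1 (Stein kernel).** *There is a smooth matrix field $\tau=\tau(x)$ with $0\prec\tau\preceq I$ and the following properties. Put $Lg=\operatorname{tr}(\tau\nabla^2g)-x^{\mathsf T}\nabla g$. For every polynomial $g$,*

$p_1)\quad \mathbb E[x\,g]=\mathbb E[\tau\nabla g]$;

$p_2)\quad \operatorname{var}g\le\mathbb E[\nabla g^{\mathsf T}\tau\nabla g]$;

$p_3)\quad \mathbb E[\tau\,(g+Lg)]=\mathbb E[\tau(\nabla^2g)\tau+(2\tau-xx^{\mathsf T})\,g]$.

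*For a symmetric matrix $F$ of polynomials, put $\mathcal R(F)=\mathbb E\operatorname{tr}[\tau(F+LF)]$, with $L$ acting entrywise. Then*

$p_4)\quad \mathcal R(F)\ge0$ *whenever $F(x)\succeq0$ for all $x$.*

The proof is in Appendix A. Property $p_3)$ gives a second expression for $\mathcal R$,

$$\mathcal R(F)=\mathbb E\sum_{i,j}\big[\tau(\nabla^2F_{ij})\tau\big]_{ij}+\mathbb E\big[2\operatorname{tr}(\tau F)-x^{\mathsf T}Fx\big]. \tag{4.1}$$

We proceed in three steps: *i)* we estimate a single polynomial; *ii)* we factorize a family of matrices simultaneously; *iii)* we apply the Cauchy–Schwarz inequality for $\mathcal R$ to the factors.

**Proposition 4.2 (one polynomial).** *Let $Q$ have matrix $H$. Put*

$$h=x^{\mathsf T}Hx,\qquad q=Q-\mathbb EQ,\qquad \sigma^2=\mathbb Eq^2,\qquad f=\mathbb E\|\tau^{1/2}H\tau^{1/2}\|^2.$$

*Then $f\le\|H\|^2$ and*

$$\operatorname{var}h\le8f,\qquad 2f\le\mathcal R(qH)+2\sigma\sqrt f,\qquad \mathbb E|\tau\nabla Q|^2\le\sigma^2+2\sigma\sqrt f. \tag{4.2}$$

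*Proof.* The bound on $f$ follows from $\tau\preceq I$. Set $T=\operatorname{tr}(\tau H)$ and $\beta=\mathbb E[x^{\mathsf T}H\tau Hx]$.

For $F=Hxx^{\mathsf T}H$ we have $LF=2H\tau H-2F$, so $p_4)$ reads $2f-\beta\ge0$. Together with $p_2)$ this gives

$$\operatorname{var}h\le4\beta\le8f.$$

Let $g=h-T$. By $p_1)$, $\mathbb Eg=0$ and $\mathbb E[gh]=2\beta$. Since $Lh=2T-2h$, the two expressions for $\mathcal R(hH)$ yield

$$\mathbb E[2T^2-Th]=2f+\mathbb E[2Th-h^2],$$

that is, $\mathbb E[g(2g-h)]=2f$. Hence $\mathbb Eg^2=f+\beta$, and

$$\operatorname{var}(h-2T)=\operatorname{var}(2g-h)=4f-4\beta+\operatorname{var}h\le4f. \tag{4.3}$$

By eq. (4.1), $\mathcal R(qH)=2f-\mathbb E[q(h-2T)]$, so eq. (4.3) gives the second inequality of eq. (4.2).

Finally, $x^{\mathsf T}\nabla Q=q+h$ up to a constant. By $p_1)$,

$$\mathbb E[\nabla Q^{\mathsf T}\tau\nabla Q]=-\mathbb E[q\,LQ]=\sigma^2+\mathbb E[q(h-2T)].$$

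The third inequality follows from eq. (4.3) and $\tau^2\preceq\tau$. ∎

For a single matrix, the next statement is the decomposition $H=\operatorname{sgn}(H)|H|$ used in ref. [9]. For several matrices it is a finite-dimensional form of a factorization from the theory of noncommutative Khintchine inequalities; see Cadilhac and Ricard [18].

**Proposition 4.3 (factorization).** *Let $H_1,\dots,H_k$ be symmetric and $K=\sum_a\|H_a\|^2$. There are symmetric matrices $S\succeq0$ and $B_1,\dots,B_k$ such that*

$$H_a=SB_a+B_aS,\qquad \sum_aB_a^2\preceq I,\qquad 2\|S\|^2\le K. \tag{4.4}$$

*Proof.* Maximize $\sum_a\operatorname{tr}(H_aB_a)$ over symmetric matrices with $\sum_aB_a^2\preceq I$. This is a convex program on a compact set, and $B_a=0$ is strictly feasible. Hence there is a Lagrange multiplier $S\succeq0$ with $H_a=SB_a+B_aS$ and $S\sum_aB_a^2=S$ at a maximizer. It follows that $K=2\|S\|^2+2\sum_a\|S^{1/2}B_aS^{1/2}\|^2$. ∎

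**Proposition 4.4 (several polynomials).** *Let $Q_1,\dots,Q_k$ have matrices $H_a$, factorized as in eq. (4.4). Put $q_a=Q_a-\mathbb EQ_a$ and*

$$W=\sum_aq_aB_a,\qquad n=\sum_a\mathbb Eq_a^2+\mathbb E\|W\|^2.$$

*Then*

$$\sum_a\operatorname{var}(x^{\mathsf T}H_ax)\le40\,n^{1/4}K^{3/4}. \tag{4.5}$$

*Proof.* Let $\Phi=\sum_af_a$, with $f_a$ as in Proposition 4.2. It suffices to show $\Phi\le5n^{1/4}K^{3/4}$. Since $\Phi\le K$, we may assume $n\le K$. Write $\sigma^2=\sum_a\mathbb Eq_a^2$ and $w^2=\mathbb E\|W\|^2$.

We have $\sum_aq_aH_a=SW+WS$. Summing the second inequality of eq. (4.2) and using $2\sigma\sqrt\Phi\le\sigma^2+\Phi$, we get

$$\Phi\le\sigma^2+\mathcal R(SW+WS).$$

By $p_4)$, $\mathcal R((rS-W)^2)\ge0$ for every real $r$. Moreover $\mathcal R(S^2)=\mathbb E\operatorname{tr}(\tau S^2)\le K/2$. Therefore

$$\Phi\le\sigma^2+\sqrt{2K\,\mathcal R(W^2)}. \tag{4.6}$$

We evaluate $\mathcal R(W^2)$ from eq. (4.1). Put $z_a=\tau\nabla Q_a$ and $G_a=\tau H_a\tau$. Then $W^2=\sum_{a,b}q_aq_bB_aB_b$ and

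$$\tau\,\nabla^2(q_aq_b)\,\tau=z_az_b^{\mathsf T}+z_bz_a^{\mathsf T}+2q_aG_b+2q_bG_a.$$

Consequently,

$$\mathcal R(W^2)=\mathbb E\Big[\,\Big|\sum_aB_az_a\Big|^2+\sum_{a,b}(B_az_b)^{\mathsf T}(B_bz_a)+4\operatorname{tr}\Big(W\sum_aB_aG_a\Big)+2\operatorname{tr}(\tau W^2)-|Wx|^2\Big].$$

The block row $(B_1\ \cdots\ B_k)$ has operator norm at most one. So the first term is at most $\sum_a|z_a|^2$, and $\|\sum_aB_aG_a\|^2\le\sum_a\|G_a\|^2\le K$. The second term is at most $\sum_{a,b}|B_az_b|^2\le\sum_b|z_b|^2$. By eq. (4.2), $\sum_a\mathbb E|z_a|^2\le\sigma^2+2\sigma\sqrt K$. Altogether,

$$\mathcal R(W^2)\le2(\sigma^2+w^2)+4(\sigma+w)\sqrt K\le2n+4\sqrt{2nK}\le8\sqrt{nK}.$$

Eq. (4.6) now gives $\Phi\le n+4n^{1/4}K^{3/4}\le5n^{1/4}K^{3/4}$. ∎

## 5 Conditioning on a noisy observation

Let $X$ be isotropic and regular, and let $Z\sim\mathcal N_v(0,I)$ be independent of it. For $s>0$ set

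$$Y=\sqrt s\,X+Z,\qquad \bar X=\mathbb E[X\,|\,Y],\qquad A_s=\operatorname{cov}(X\,|\,Y).$$

This is Eldan's stochastic localization [19], in the form of Lee and Vempala [20], read at time $s$. Given $Y=y$, the law of $X$ is regular with potential $V(x)+s|x|^2/2-\sqrt s\,y^{\mathsf T}x$, up to a constant. We use three standard facts:

$$\nabla_y\bar X=\sqrt s\,A_s,\qquad A_s\preceq s^{-1}I,\qquad \int_0^s\mathbb EA_u^2\,du=I-\mathbb EA_s. \tag{5.1}$$

The first follows by differentiation, and the second from the Brascamp–Lieb inequality [17]. The third is the expectation of the evolution equation for $A_s$ in ref. [20].

We show that a small but universal $s$ keeps $A_s$ close to $I$. We then show that the linear part of a polynomial, expanded around $\bar X$, has a large conditional variance.

**Proposition 5.1 (conditional covariance).** *Let $t_0=(432\kappa^2)^{-1}$. For every matrix $M\succeq0$ there is $t\in[t_0/2,t_0]$ such that*

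$$\mathbb E\operatorname{tr}[M(A_t-I)^2]\le\tfrac1{36}\operatorname{tr}M.$$

*Proof.* Fix a unit vector $e$ and put

$$r(Y)=e^{\mathsf T}\Big(\bar X-\frac{\sqrt s}{1+s}\,Y\Big),\qquad u(x)=\mathbb E\,r(\sqrt s\,x+Z).$$

Then $\mathbb E[rY]=0$, whence $\mathbb Er^2=\mathbb E[r\,e^{\mathsf T}X]=\mathbb E[u(X)\,e^{\mathsf T}X]\le\sqrt{\operatorname{var}u}$.

Gaussian integration by parts gives

$$\mathbb E\nabla u=\sqrt s\,\mathbb E[rZ]=-s\,\mathbb E[rX],\qquad \nabla^2u(X)=s\,\mathbb E[r\,(ZZ^{\mathsf T}-I)\,|\,X].$$

By Bessel's inequality, $|\mathbb E\nabla u|^2\le s^2\,\mathbb Er^2$ and $\mathbb E\|\nabla^2u\|^2\le2s^2\,\mathbb Er^2$. Applying eq. (3.2) to $u$ and to its partial derivatives, we obtain $\operatorname{var}u\le3\kappa^2s^2\,\mathbb Er^2$. Thus $\mathbb Er^2\le3\kappa^2s^2$, and

$$J(s)\equiv I-\mathbb EA_s=\mathbb E[\bar X\bar X^{\mathsf T}]\preceq(s+3\kappa^2s^2)\,I.$$

By eq. (5.1),

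$$\int_0^{t_0}\mathbb E(A_s-I)^2ds=J(t_0)-t_0I+2\int_0^{t_0}J(s)\,ds\preceq6\kappa^2t_0^2\,I.$$

The average of $\mathbb E\operatorname{tr}[M(A_s-I)^2]$ over $[t_0/2,t_0]$ is therefore at most $12\kappa^2t_0\operatorname{tr}M=\frac1{36}\operatorname{tr}M$. ∎

**Proposition 5.2 (linear parts).** *Let $Q_1,\dots,Q_k$ have matrices $H_a$, and let $K=\sum_a\|H_a\|^2$. Take $s=t$ as given by Proposition 5.1 for $M=\sum_aH_a^2$. Put $\Lambda_a=\nabla Q_a(\bar X)^{\mathsf T}(X-\bar X)$. Then*

$$\sum_a\mathbb E\Lambda_a^2\ge tK/4.$$

*Proof.* Drop the index $a$, and write $A=A_t$ and $\eta=\nabla Q(\bar X)$. At fixed $X$,

$$\nabla_y\Lambda=\sqrt t\,\big[\,2AH(X-\bar X)-A\eta\,\big].$$

Integrating by parts in $Z$ and then conditioning on $Y$, we find

$$\mathbb E[\Lambda\,Z^{\mathsf T}HX]=2\sqrt t\;\mathbb E\operatorname{tr}(AHAH)-\sqrt t\;\mathbb E[\eta^{\mathsf T}AH\bar X].$$

The last expectation equals $\mathbb E[\Lambda\,(X-\bar X)^{\mathsf T}H\bar X]$. Now $\mathbb E(Z^{\mathsf T}HX)^2=\|H\|^2$, and by eq. (5.1),

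$$t\,\mathbb E\big((X-\bar X)^{\mathsf T}H\bar X\big)^2\le\mathbb E|H\bar X|^2\le\|H\|^2.$$

The Cauchy–Schwarz inequality gives

$$\sqrt t\;\mathbb E\operatorname{tr}(AHAH)\le\|H\|\sqrt{\mathbb E\Lambda^2}.$$

Put $d^2=\mathbb E\|(A-I)H\|^2$. Then $\mathbb E\operatorname{tr}(AHAH)\ge\|H\|^2-2d\|H\|-d^2$. Hence

$$\|H\|\le3d+\sqrt{\mathbb E\Lambda^2/t},$$

which is trivial if $d\ge\|H\|$. Since $\sum_ad_a^2\le K/36$, the triangle inequality in $\mathbb R^k$ yields $\sqrt K\le\frac12\sqrt K+(\sum_a\mathbb E\Lambda_a^2/t)^{1/2}$. ∎

## 6 Proof of Theorem 3.1

We may assume that $X$ is isotropic and regular. Indeed, convolution with a small Gaussian, restriction to a large ball and an affine normalization produce regular isotropic laws whose moments converge to the given ones.

**Part *i)*.** Let $Q_1,\dots,Q_k$ be orthogonal eigenvectors for $\omega_1,\dots,\omega_k$, normalized by

$$\operatorname{cov}(Q_a(X),Q_b(X))=\delta_{ab}. \tag{6.1}$$

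Factorize their matrices as in eq. (4.4), and choose $t$ as in Proposition 5.2. Put $h_a=(X-\bar X)^{\mathsf T}H_a(X-\bar X)$.

Given $Y$, the vector $x=\sqrt t\,(X-\bar X)$ fulfills the assumptions of sect. 4. As a polynomial in $x$, $Q_a$ has matrix $H_a/t$, which factorizes with $S/t$ and the same $B_a$. Proposition 4.4 gives

$$\sum_a\operatorname{var}(h_a\,|\,Y)\le40\,t^{-3/2}\,n(Y)^{1/4}K^{3/4},$$

where

$$n(Y)=\sum_a\operatorname{var}(Q_a\,|\,Y)+\sum_{i,j}\operatorname{var}\Big(\sum_a(B_a)_{ij}\,Q_a\,\Big|\,Y\Big).$$

Conditioning does not increase variances on average. So eqs. (6.1) and (4.4) imply

$$\mathbb E\,n(Y)\le k+\sum_a\|B_a\|^2\le k+v.$$

This is the only point in the estimate of $K$ where the dimension enters.

Next, $\Lambda_a=Q_a(X)-Q_a(\bar X)-h_a$ has conditional mean zero. Proposition 5.2 and Jensen's inequality therefore give

$$\frac{tK}4\le\sum_a\mathbb E\operatorname{var}(Q_a-h_a\,|\,Y)\le2k+80\,t^{-3/2}(k+v)^{1/4}K^{3/4}.$$

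If $K\ge k+v$, the right-hand side is at most $82\,t^{-3/2}(k+v)^{1/4}K^{3/4}$. In all cases we obtain

$$K\le328^4\,t^{-10}(k+v)\le C(k+v).$$

For the linear coefficients $\ell_a$ of $Q_a$, eq. (3.2) gives

$$|\ell_a|=\sqrt{\operatorname{var}(Q_a-X^{\mathsf T}H_aX)}\le1+2\sqrt\kappa\,\|H_a\|.$$

Since $\omega_a^{-1}=|\ell_a|^2+2\|H_a\|^2$, we conclude that $\sum_{a\le k}\omega_a^{-1}\le2k+(8\kappa+2)K$. This proves *i)*.

**Part *ii)*.** Let $C_0\ge1$ be the constant in *i)*. Let $k$ be the number of eigenvalues not exceeding $1/(2C_0)$, and let $\Xi$ be the sum of their reciprocals. Then $2C_0k\le\Xi\le C_0(v+k)$, so $\Xi\le2C_0v$.

For these eigenvalues, $\omega+\omega^{-1}-2\le\omega^{-1}$. For the others, $\omega+\omega^{-1}-2\le2C_0(\omega-1)^2$. Proposition 3.1 completes the estimate.

**Part *iii)*.** This follows from *ii)*, Proposition 3.1 and the identity

$$\operatorname{tr}\Omega^{-1}-p=\operatorname{tr}(\Omega+\Omega^{-1}-2I)-\operatorname{tr}(\Omega-I).\qquad∎$$

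## 7 On the stability of the reconstruction

### 7.1 The truncation operator

Let $\mathcal D$ be a known convex region with non-empty interior. We identify $\mathcal N_v(m,\Sigma)$ with its log-density

$$\theta(x)=m^{\mathsf T}\Sigma^{-1}x-\tfrac12\,x^{\mathsf T}\Sigma^{-1}x,$$

which ranges over an open convex cone $\Theta\subset\mathcal Q$. Let $\mu_\theta$ be the law conditioned on $\mathcal D$, with mean $\mathfrak m$ and covariance $\mathfrak S$. By ref. [17], $\mathfrak S\preceq\Sigma$. The *truncation operator* $\mathcal T:\Theta\to\Theta$ sends $\theta$ to the log-density of $\gamma=\mathcal N_v(\mathfrak m,\mathfrak S)$.

The first two moments of $\mu_\theta$ form the gradient of a smooth function of $\theta$ with positive definite Hessian. Hence $\mathcal T$ is a diffeomorphism onto an open set, and the reconstruction is $\mathcal T^{-1}$. Differentiating $\mathbb E_{\mu_\theta}R=\mathbb E_\gamma R$ in the direction $Q$ gives

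$$\operatorname{cov}_{\mu_\theta}(Q,R)=\operatorname{cov}_\gamma(d\mathcal T\,Q,R).$$

Thus $d\mathcal T=\Omega$.

### 7.2 Propagation of statistical noise

Take $N$ independent observations from $\mu_\theta$, with sample mean $\hat{\mathfrak m}$ and sample covariance $\hat{\mathfrak S}$, normalized by $N$. With probability tending to one, $\mathcal T^{-1}$ can be applied to them. It returns the maximum likelihood estimator $(\hat m,\hat\Sigma)$.

**Corollary 7.1 (noise amplification).** *As $N\to\infty$, the input and output errors*

$$\sqrt N\,\mathfrak S^{1/2}(\hat{\mathfrak S}^{-1}-\mathfrak S^{-1})\,\mathfrak S^{1/2},\qquad \sqrt N\,\mathfrak S^{1/2}(\hat\Sigma^{-1}-\Sigma^{-1})\,\mathfrak S^{1/2}$$

*converge jointly in law to Gaussian matrices $G_{\rm in}$ and $G_{\rm out}$, which fulfill*

$$\mathbb E\|G_{\rm out}\|^2=v^2+O(v),\qquad \mathbb E\|G_{\rm out}-G_{\rm in}\|^2=O(v). \tag{7.1}$$

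*Moreover, the limit in law of $\sqrt N\,\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}$ has mean square norm*

$$\big(\operatorname{tr}\Sigma\mathfrak S^{-1}\big)^2+O\big(v\,\|\mathfrak S^{-1/2}\Sigma\,\mathfrak S^{-1/2}\|_{\rm op}^2\big). \tag{7.2}$$

*Proof.* By an affine change of variables, let $\mathfrak m=0$ and $\mathfrak S=I$. By the central limit theorem and the delta method, the rescaled error on $\mathcal T(\theta)$ tends to a Gaussian element $\zeta\in\mathcal Q$ with covariance $\Omega$. The rescaled error on $\theta$ tends to $\Omega^{-1}\zeta$. The matrices of these two polynomials are $-G_{\rm in}/2$ and $-G_{\rm out}/2$. By eq. (3.1),

$$\mathbb E\|G_{\rm out}-G_{\rm in}\|^2\le2\,\mathbb E\|(\Omega^{-1}-I)\zeta\|_\gamma^2=2\operatorname{tr}(\Omega+\Omega^{-1}-2I)\le Cv.$$

For $M\succeq0$, let $\mathcal M$ be the operator $(\ell,H)\mapsto(0,MHM)$. Then $\mathbb E\operatorname{tr}(MG_{\rm out}MG_{\rm out})=2\operatorname{tr}(\mathcal M\Omega^{-1})$. Write

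$$\Omega^{-1}=I-(\Omega-I)+(\Omega+\Omega^{-1}-2I).$$

The first term contributes $(\operatorname{tr}M)^2+\|M\|^2$. By eq. (3.3), the second contributes $2\|M\|^2-\operatorname{var}(X^{\mathsf T}MX)=O(\|M\|^2)$. The third is positive semidefinite with trace $O(v)$, so it contributes $O(v\|M\|_{\rm op}^2)$. The choices $M=I$ and $M=\Sigma$ give the remaining claims. ∎

Without truncation, $\mathbb E\|G_{\rm out}\|^2=v^2+v$. So when errors are measured in the scale of the observed data, no convex truncation changes the leading term of the Cramér–Rao bound. Eq. (7.2) gives the cost of returning to the scale of $\Sigma$.

### 7.3 Finite perturbations

**Corollary 7.2 (global stability).** *Let $(m,\Sigma)$ and $(m',\Sigma')$ have truncated moments $(\mathfrak m,\mathfrak S)$ and $(\mathfrak m',\mathfrak S')$ on $\mathcal D$. Put*

$$\delta=|\mathfrak S^{-1/2}(\mathfrak m'-\mathfrak m)|+\|\mathfrak S^{1/2}(\mathfrak S'^{-1}-\mathfrak S^{-1})\,\mathfrak S^{1/2}\|.$$

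*Then*

$$\|\mathfrak S^{1/2}(\Sigma'^{-1}-\Sigma^{-1})\,\mathfrak S^{1/2}\|\le Cv\,\delta.$$

*Proof.* Let $\mathfrak m=0$ and $\mathfrak S=I$. Since $\Sigma^{-1}\preceq I$ and $\Sigma'^{-1}\preceq\mathfrak S'^{-1}$, the left-hand side is at most $2\sqrt v+\delta$. We may therefore assume $\delta\le c/\sqrt v$ for a small $c$, and $Q\equiv\theta'-\theta\ne0$.

Let $\sigma_s^2$ be the variance of $Q$ under $\mu_{\theta+sQ}$. Its derivative in $s$ is the third central moment of $Q$. Under any log-concave law, the $L^3$ norm of a quadratic polynomial is at most a universal multiple of its $L^2$ norm [21]. Hence $|(1/\sigma_s)'|\le c_0$ for a universal $c_0$, and

$$\frac{\sigma_0^2}{1+c_0\sigma_0}\le\int_0^1\sigma_s^2\,ds=\mathbb E_{\mu_{\theta'}}Q-\mathbb E_{\mu_\theta}Q=\ell^{\mathsf T}\mathfrak m'+\operatorname{tr}\big[H(\mathfrak S'-I+\mathfrak m'\mathfrak m'^{\mathsf T})\big]\le4\delta\|Q\|_\gamma.$$

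Theorem 3.1 gives $\|Q\|_\gamma\le C\sqrt v\,\sigma_0$. For small $c$ it follows that $\sigma_0\le C\sqrt v\,\delta$. Thus $\|\Sigma'^{-1}-\Sigma^{-1}\|\le\sqrt2\,\|Q\|_\gamma\le Cv\delta$. ∎

The example of sect. 2.1 shows that $Cv$ cannot be replaced by anything smaller than $(v+4)/2$.

## 8 Conclusions

We have shown that the ill-conditioning of the covariance reconstruction is limited in total, uniformly over convex regions. The reciprocals of all the small eigenvalues of the Jacobian add up to $O(v)$. A ball concentrates this amount in one direction, while products of balls distribute it among several. As a result, the asymptotic mean square error has a universal leading term, and the reconstruction is Lipschitz with a constant of optimal order $v$.

Some questions remain open. Our constants are large, and we do not determine the best ones. Corollary 7.1 is asymptotic in $N$. In particular, we do not estimate the probability that a finite sample falls outside the domain of $\mathcal T^{-1}$, which is the failure examined in ref. [2].

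## Appendix A. Proof of Proposition 4.1

We use the following result [14, 15]; the bound on the Hessian is Theorem 1 of ref. [15]. For a centered regular law on an open convex set $\mathcal K$, there is a smooth convex $\varphi:\mathbb R^v\to\mathbb R$ such that:

- $e^{-\varphi}$ is a probability density;
- $\nabla\varphi$ is a diffeomorphism onto $\mathcal K$, and it maps $e^{-\varphi(y)}dy$ to the given law;
- $\nabla^2\varphi$ is bounded.

Put $x=\nabla\varphi(y)$ and $\tau=\nabla^2\varphi(y)$. Note that $\varphi\to\infty$ at infinity.

**Properties $p_1)$ to $p_3)$.** If $U(y)$ is a smooth bounded vector field with bounded divergence, a cutoff argument gives $\mathbb E\operatorname{div}_yU=\mathbb E[x^{\mathsf T}U]$. The choice $U=g(x)e_i$ proves $p_1)$.

Property $p_2)$ is the Brascamp–Lieb inequality [17] for $e^{-\varphi}$, namely $\operatorname{var}u\le\mathbb E[\nabla_yu^{\mathsf T}\tau^{-1}\nabla_yu]$, applied to $u=g(x)$.

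For $p_3)$, take $U=\tau_{ij}\nabla g-(\tau\nabla g)_i\,e_j$. The third derivatives of $\varphi$ cancel in the divergence, which equals

$$\tau_{ij}\operatorname{tr}(\tau\nabla^2g)-[\tau(\nabla^2g)\tau]_{ij}.$$

Hence $\mathbb E[\tau_{ij}Lg]=\mathbb E[\tau(\nabla^2g)\tau]_{ij}-\mathbb E[x_j(\tau\nabla g)_i]$. By $p_1)$ applied to $x_jg$, the last expectation is $\mathbb E[(x_ix_j-\tau_{ij})g]$. This proves $p_3)$.

**A differential inequality.** The change of variables formula reads $\log\det\tau=V(\nabla\varphi)-\varphi$. Differentiating it once shows that

$$e^{\varphi}\operatorname{div}_y(e^{-\varphi}\tau^{-1}\nabla_yu)=\operatorname{tr}(\tau^{-1}\nabla_y^2u)-\nabla V(x)^{\mathsf T}\nabla_yu.$$

For $u=g(x)$ the left-hand side is $Lg$, so we denote this operator by $L$. Put $\Gamma(u,u')=\nabla_yu^{\mathsf T}\tau^{-1}\nabla_yu'$. Then $\mathbb E[u\,Lu']=-\mathbb E\,\Gamma(u,u')$ whenever one factor has compact support. Also, $L\varphi=v-x^{\mathsf T}\nabla V(x)$ is bounded, say $|L\varphi|\le b$.

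Differentiating twice along a unit vector $e$, as in ref. [15], we obtain for $u=e^{\mathsf T}\tau e$

$$Lu+u=e^{\mathsf T}\tau(\nabla^2V)\tau e+\|\tau^{-1/2}(\partial_e\tau)\tau^{-1/2}\|^2\ge u^2. \tag{A.1}$$

For $\varepsilon>0$, the function $u-\varepsilon\varphi$ attains its maximum. At that point $Lu\le\varepsilon b$, so $u\le1+\varepsilon b$ by eq. (A.1). Hence $u\le1+\varepsilon b+\varepsilon(\varphi-\min\varphi)$ everywhere. Letting $\varepsilon\to0$ gives $\tau\preceq I$.

**Property $p_4)$.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_r=\chi(\varphi/r)$. By eq. (A.1), $L\tau+\tau\succeq0$. For $F\succeq0$ it follows that

$$0\le\mathbb E\operatorname{tr}[(L\tau+\tau)\chi_rF]=\mathbb E\operatorname{tr}\big[\tau\big(\chi_r(F+LF)+2\Gamma(\chi_r,F)+F\,L\chi_r\big)\big]. \tag{A.2}$$

Here

$$\Gamma(\chi_r,F_{ij})=r^{-1}\chi'(\varphi/r)\,x^{\mathsf T}\nabla F_{ij},\qquad L\chi_r=r^{-1}\chi'(\varphi/r)\,L\varphi+r^{-2}\chi''(\varphi/r)\,\Gamma(\varphi,\varphi).$$

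The terms with $\chi'$ tend to zero uniformly as $r\to\infty$. For the term with $\chi''$, choose a smooth non-increasing $\psi:\mathbb R\to[0,1]$ that vanishes on $[3,\infty)$ and has $\psi'\le-1/4$ on $[1,2]$. Then

$$\frac1{4r}\,\mathbb E\big[\Gamma(\varphi,\varphi)\,\mathbf 1_{\{r\le\varphi\le2r\}}\big]\le-\mathbb E\,\Gamma(\psi(\varphi/r),\varphi)=\mathbb E[\psi(\varphi/r)\,L\varphi]\le b.$$

Thus $\mathbb E|L\chi_r|\to0$. Since $\tau$, $F$ and $LF$ are bounded, eq. (A.2) gives $\mathcal R(F)\ge0$ in the limit. ∎

## References

1. G. M. Tallis. Elliptical and radial truncation in normal populations. *Ann. Math. Statist.* 34 (1963).
2. F. Palombi, S. Toti, R. Filippini. Numerical reconstruction of the covariance matrix of a spherically truncated multinormal distribution. arXiv:1202.1838.
3. F. Palombi, S. Toti. A perturbative approach to the reconstruction of the eigenvalue spectrum of a normal covariance matrix from a spherically truncated counterpart. arXiv:1207.1256.
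4. C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. arXiv:1809.03986.
5. H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.
6. I. Glazer, D. Mikulincer. Anti-concentration of polynomials: dimension-free covariance bounds and decay of Fourier coefficients. arXiv:2108.04268.
7. I. Glazer, D. Mikulincer. Anti-concentration of polynomials: $L^p$ balls and symmetric measures. arXiv:2603.22664.
8. Y. Chen, B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.
9. B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
10. P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.
11. P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
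12. K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
13. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica* (2023).
14. D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.* 268 (2015).
15. B. Klartag. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116 (2014).
16. M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47 (2019).
17. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976).
18. L. Cadilhac, É. Ricard. Sums of free variables in fully symmetric spaces. *Proc. London Math. Soc.* 122 (2021).
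19. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23 (2013).
20. Y. T. Lee, S. Vempala. Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. *Ann. of Math.* 199 (2024).
21. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).
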